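# A Universal Oracle Property for Partial Conditional Mean Dependence under Kernel Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When testing whether $X$ contributes to the conditional mean of $Y$ given $Z$, what does it cost not to know $E[Y\mid Z]$? Suppose that this regression lies in a ball of known radius $B$ in the reproducing kernel Hilbert space of a given kernel bounded by one. For scalar responses, under fixed bounds on the response and its regression functions, we prove that the minimax sample size is at most $C(1+B^2)$ times that of the problem without the unknown regression. This holds for every class of alternatives and needs no assumption on the law of $(X,Z)$. The exponent of $B$ is optimal. The proof rests on a comparison of experiments which also covers Hilbert-valued responses with bounded conditional second moments: a decision that can be made reliably from noisy evaluations of the true regression can be made from a constant multiple of the data. For bounded, separable, convex and symmetric scalar models, the cost factor is subpolynomial exactly when the fat-shattering exponent is at most two. The procedures come from the minimax theorem and are not claimed to be computationally efficient.

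## Keywords

Partial Conditional Mean Dependence, Hilbert Space, Oracle Property, Minimax Testing, Comparison of Experiments

## 1. Introduction

A covariate $X$ belongs in a mean regression only if it says something about the response $Y$ that the control variable $Z$ does not. With $W=(X,Z)$, write

$$m(Z)=E[Y\mid Z],\qquad \delta(W)=E[Y\mid W]-m(Z). \tag{1}$$

Partial conditional mean independence is the hypothesis $\delta=0$. If $m$ were known, testing it would be a signal detection problem, for which there is a large theory [1]. Our question is how much of that theory survives when $m$ is unknown. Some restriction is needed, since without one no valid test has nontrivial power when $Z$ is continuous [2].

Tian and Zhang [3], following [4] [5], adjust the kernel measure of [6] by projecting out a centered kernel of $Z$. This avoids estimating $m$ and accommodates functional data, but the vanishing of such a projection is a different hypothesis from $\delta=0$. Tests aimed at $\delta=0$ or at conditional independence usually estimate two regressions and control the resulting errors [2] [7]-[10]. For example, the projected covariance measure [8] attains the signal detection rate over Hölder classes under conditions that include smoothness of the conditional density of $X$ given $Z$. Orthogonal statistical learning [11] gives oracle rates for general estimation problems when all nuisance functions of an orthogonal loss are estimated accurately enough. For linear functionals, a model for one regression can suffice, as shown by minimax weighting [12] and recently by Gu *et al.* [13]. To our knowledge, no published result transfers an arbitrary test from known to unknown $m$ without a model for $X$ given $Z$.

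In this paper we prove such a result. Let $m$ lie in a known ball of radius $B$ for a kernel bounded by one.

- For scalar $Y$ with $|Y|\le1$ and $|m|,|\delta|\le1/2$, adjusting for $Z$ multiplies the minimax sample size by at most $C(1+B^2)$, whatever the class of alternatives.
- For Hilbert-valued $Y$ with bounded conditional second moments, every reliable test that uses the true residuals, perturbed by Gaussian noise of a fixed level, can be matched at a dimension-free constant cost.

We also locate the limit of this phenomenon. Consider the scalar problem with a separable, convex and symmetric model for $m$, of fat-shattering exponent $p$. For $p\le4$, the worst-case exponent relating the two sample sizes is exactly $\max(1,p/2)$. For larger $p$ it is at least $1+p/4$.

The proof never estimates $m$. It compares the rates at which two kinds of observation reduce a posterior variance, and exchanges one kind for the other continuously. Comparisons of this type underlie the less noisy order of channels and its tensorization [14] [15]. Here the two kinds of observation sit at different covariate values, and we link them through an operator inequality whose remainder has bounded expectation. Unlike sample amplification [16], the argument does not simulate the missing data in total variation. The lower bound uses moment matching in the spirit of [17] [18].

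Section 2 defines the oracles and sample sizes. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the **Appendix**.

## 2. Oracle Procedures and Sample Sizes

Let $X$ and $Z$ take values in standard Borel spaces, such as separable Hilbert spaces, where the space of $X$ has at least two points. Let $Y$ take values in a separable Hilbert space $\mathcal Y$, identified with $\mathbb R^d$ or $\ell_2$. The observations $V_i=(X_i,Y_i,Z_i)$ are i.i.d. with law $Q$. A *procedure* is a measurable, possibly randomized, rule with values in a finite set $A$. Tests correspond to $A=\{0,1\}$. Unless indicated otherwise, $C$ and $c$ denote positive universal constants.

Let $K$ be a measurable kernel with $K(z,z)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. For a $\mathcal Y$-valued function with coordinates $f_l$, put

$$\|f\|_{\mathcal H}^2=\sum_l\|f_l\|_{\mathcal H}^2,\qquad \mathcal F_B=\{f:\|f\|_{\mathcal H}\le B\}.$$

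**Definition 1.** A *Gaussian oracle procedure* of noise level $\tau$ uses

$$\big(V_i,\ m(Z_i)+\tau\xi_i\big),\qquad i=1,\dots,n,$$

where the coordinates of the $\xi_i$ are independent standard normal variables, independent of the data. When $Y\in\{-1,1\}$, a *resampling oracle procedure* uses $(V_i,Y_i^*)$, $i=1,\dots,n$. Given the data, the $Y_i^*$ are independent signs with means $m(Z_i)$.

Some noise in the oracle is unavoidable, since exact values would reveal arbitrarily remote digits of $m(Z_1)$. The next benchmark involves no added noise.

**Definition 2.** A *problem* $\mathcal A$ consists of a set $\mathcal P_0$ of laws of $W$ and a set $\mathcal A_1$ of pairs $(P,\delta)$, where $P$ is a law of $W$, $|\delta|\le1/2$ and $E_P[\delta\mid Z]=0$. Let $\mathcal F$ be a class of functions of $Z$ bounded by $1/2$. Among all laws with $Y\in[-1,1]$, consider

$$\begin{aligned}
H_0&:\ W\sim P\in\mathcal P_0,\quad E[Y\mid W]=m(Z),\quad m\in\mathcal F;\\
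H_1&:\ W\sim P,\quad E[Y\mid W]=m(Z)+\delta(W),\quad m\in\mathcal F,\ (P,\delta)\in\mathcal A_1.
\end{aligned}$$

Let $N_{\mathcal F}(\mathcal A)$ be the least sample size at which some test has both error probabilities uniformly at most $1/4$. Write $N_0(\mathcal A)$ for the case $\mathcal F=\{0\}$. The *cost of adjustment* is

$$\Pi_{\mathcal F}(n)=\sup\{N_{\mathcal F}(\mathcal A):N_0(\mathcal A)\le n\}.$$

Under both hypotheses the error law is unknown and may depend on $W$.

## 3. The Cost of Adjusting for the Control Variable

### 3.1. Removing the Oracle

We use the following conditions.

(C1) $E[\langle u,Y\rangle^2\mid Z]\le\|u\|^2$ almost surely, for every $u\in\mathcal Y$.

(C2) $m\in\mathcal F_B$.

Neither condition involves $X$. Any known bound in (C1) can be reduced to one by rescaling.

**Theorem 1.** Let $\phi$ be a Gaussian oracle procedure on $n$ observations with $0<\tau\le1$. For every $N\ge1$ there is a procedure $\psi$ on $n+N$ ordinary observations such that

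$$P_Q(\psi\ne a)\le2P_Q(\phi\ne a)+\frac{128(1+B^2)\,n}{\tau^4N} \tag{2}$$

for every $a\in A$ and every $Q$ satisfying (C1) and (C2).

The same $\psi$ works for all $Q$, so any adaptivity of $\phi$ is retained. In particular, $\phi$ may be any test applied to the pairs $(W_i,\,Y_i-m(Z_i)-\tau\xi_i)$. These responses have conditional mean $\delta(W_i)$, and their conditional covariance exceeds that of $Y_i$ by $\tau^2I$.

The theorem also transfers the estimation of real parameters, such as $E\|\delta(W)\|^2$.

**Corollary 1.** Let $\hat\theta$ be a bounded real statistic of the Gaussian oracle data in Theorem 1, and let $\Delta>0$. There is a statistic $\tilde\theta$ of at most $C(1+B^2)n/\tau^4$ ordinary observations such that, for all $\theta\in\mathbb R$ and all $Q$ satisfying (C1) and (C2),

$$P_Q(|\hat\theta-\theta|>\Delta)\le1/40\quad\Longrightarrow\quad P_Q(|\tilde\theta-\theta|>40\Delta)\le1/5.$$

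For scalar responses we can go beyond kernel models.

(C3) $\mathcal F$ is a nonempty, convex and symmetric class of measurable functions into $[-1,1]$. It has a countable subset that is sequentially dense under pointwise convergence.

Let $\mathcal N(\gamma,M)$ be the largest $\gamma$-covering number of $\mathcal F$ in the maximum norm on $2M$ points, and put

$$D_M=1+\sum_{k\ge0}4^{-k}\min\{M,\log\mathcal N(2^{-k},M)\}. \tag{3}$$

**Theorem 2.** Assume (C3) and $1-f^2\ge\kappa>0$ for all $f\in\mathcal F$. Let $0<\eta<1$ and $M\ge CnD_M/(\kappa\eta^2)$. For every resampling oracle procedure $\phi$ on $n$ observations, there is a procedure $\psi$ on $17M$ ordinary observations such that

$$P_Q(\psi\ne a)\le2P_Q(\phi\ne a)+\eta$$

for every $a\in A$ and every $Q$ with $Y\in\{-1,1\}$ and $m\in\mathcal F$. If $\mathcal F\subset\mathcal F_B$, then $D_M$ may be replaced by $1+B^2$.

Exchanging the roles of $X$ and $Y$ gives a statement about the conditional randomization test [19], which resamples $X$ from its true law given $Z$.

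**Corollary 2.** Consider laws with $X\in\{-1,1\}$, $Y$ in any standard Borel space, and $E[X\mid Z]=f(Z)$ for some $f\in\mathcal F_B$ with $1-f^2\ge\kappa>0$. Fix $0<\eta<1$ and a real statistic $S$ of $n$ observations whose definition does not involve $f$. There is a test on at most $C(1+B^2)n\kappa^{-1}\log(2/\eta)$ observations, not using $f$, such that

a) its rejection probability is at most $\eta$ whenever $X$ and $Y$ are independent given $Z$;

b) its power is at least $1-\eta$ whenever the level $1/4$ conditional randomization test based on $S$ has power at least $3/4$.

### 3.2. Minimax Sample Sizes

**Theorem 3.** Assume (C3) and $|f|\le1/2$ on $\mathcal F$. For every problem $\mathcal A$, we have $N_{\mathcal F}(\mathcal A)\le17M$ whenever $M\ge CD_MN_0(\mathcal A)$. If $\mathcal F\subset\mathcal F_B$, then

$$N_0(\mathcal A)\le N_{\mathcal F}(\mathcal A)\le C(1+B^2)\,N_0(\mathcal A). \tag{4}$$

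For the converse, let $\mathrm{fat}_\gamma$ be the supremum of those $d$ for which the restriction of $\mathcal F$ to some $d$ points contains $[-\gamma,\gamma]^d$. For convex symmetric classes, this is the usual fat-shattering dimension. Its exponent is

$$p=\limsup_{\gamma\to0}\frac{\log\max(1,\mathrm{fat}_\gamma)}{\log(1/\gamma)}.$$

**Theorem 4.** Assume (C3) and $|f|\le1/2$ on $\mathcal F$.

a) If $\Pi_{\mathcal F}(n)=O(n)$, then $\mathrm{fat}_\gamma=O(\gamma^{-2})$. Conversely, if $\mathrm{fat}_\gamma=O(\gamma^{-2})$, then $\Pi_{\mathcal F}(n)=O(n\log^3n)$.

b) We have

$$\max\Big\{1,\min\Big(\frac p2,\,1+\frac p4\Big)\Big\}\le\limsup_{n\to\infty}\frac{\log\Pi_{\mathcal F}(n)}{\log n}\le\max\Big\{1,\frac p2\Big\}.$$

In particular, $\Pi_{\mathcal F}(n)\le n^{1+o(1)}$ if and only if $p\le2$.

c) Let $K$ be a Gaussian kernel on a nonzero separable Hilbert space, and let $\mathcal F=\{f\in\mathcal F_B:|f|\le1/2\}$ with $B\ge2$. For every $\beta<2$ there is $c_\beta>0$, depending only on $\beta$, such that $\sup_n\Pi_{\mathcal F}(n)/n\ge c_\beta B^\beta$.

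## 4. Examples

The first three examples use the setting of (4). In each case it suffices to analyze a test without a nuisance function.

**Example 1** Let $K_W$ be a kernel bounded by one, with separable feature space, and let $W'$ be an independent copy of $W$. Take the alternatives with

$$E[\delta(W)\delta(W')K_W(W,W')]\ge\epsilon^2.$$

This quantity is the kernel measure of [6] applied to the residual $Y-m(Z)$. When $m=0$, the average of $Y_iK_W(W_i,\cdot)$ has mean squared error at most $1/n$. Hence $N_0\le C\epsilon^{-2}$, and $N_{\mathcal F}\le C(1+B^2)\epsilon^{-2}$ uniformly over all laws of $W$.

**Example 2** Let $W\in[0,1]^d$ have an unknown density $g$ between $1/2$ and $2$. Under the alternative, let $\delta$ lie in a Hölder ball of order $s$, with $E\delta^2\ge\epsilon^2$.

Choose the $L^2$ projection $\mathsf P$ onto piecewise polynomials, of rank $k=O(\epsilon^{-d/s})$, so that $\|\delta-\mathsf P\delta\|_\infty\le\epsilon/2$. Then $\langle g\delta,\mathsf P\delta\rangle\ge E\delta^2/2$ and $\|\mathsf P\delta\|_2^2\le2E\delta^2$. Therefore $\mu=\|\mathsf P(g\delta)\|_2^2\ge\epsilon^2/8$. When $m=0$, the U-statistic with kernel $YY'\mathsf P(W,W')$ has mean $\mu$ and variance $O(k/n^2+\mu/n)$.

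By (4), separation of order $n^{-2s/(4s+d)}$ suffices with unknown $m$ and fixed $B$. This is the classical signal detection rate [1]. It is attained for every $s>0$, with no smoothness assumption on $g$.

**Example 3** Let $\mathcal G$ be a countable class of sign-valued functions with VC dimension $v\ge1$. Take the alternatives with $\sup_{g\in\mathcal G}E[\delta(W)g(W)]\ge\epsilon$. Uniform convergence gives $N_0\le Cv/\epsilon^2$, so $N_{\mathcal F}\le C(1+B^2)v/\epsilon^2$. No condition on the functions $E[g(W)\mid Z]$ is needed.

**Example 4** Let $\mathcal F$ be a Hölder ball of order $\beta$ on $[0,1]^q$, bounded by $1/2$, so that $p=q/\beta$. If $\beta>q/2$, this class lies in a Sobolev ball with a bounded kernel, and adjustment costs a constant factor. If $q/4\le\beta\le q/2$, the exponent in Theorem 4(b) equals $q/(2\beta)$.

## 5. Conclusion

Under a known kernel ball for $E[Y\mid Z]$ and the bounds of Definition 2, testing partial conditional mean dependence has the same minimax sample size as signal detection, up to a constant, for every class of alternatives. For vector and functional responses, the comparison is with an oracle whose residuals carry added Gaussian noise.

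Several questions remain. Our procedures solve a game that depends on the data, and we do not know an efficient algorithm for it. For general models, Theorem 4 leaves a logarithmic gap at the boundary, and it leaves a gap between the exponents when $p>4$.

## Appendix

### Appendix A1. Comparison Lemmas

Let a parameter $\vartheta$ have a finitely supported prior. A *target* is the indicator vector $U\in\mathbb R^A$ of an element $a(\vartheta)\in A$. For data $\mathcal D$, write

$$\mathrm{mmse}(\mathcal D)=E\|U-E[U\mid\mathcal D]\|^2.$$

We repeatedly use the bound $\sum_a\mathrm{Var}(U_a\mid\mathcal D)\le1$. For a Hilbert-valued function $\mu$ of $\vartheta$, put

$$\Gamma(\mu,\mathcal D)=\sum_aE\|\mathrm{Cov}(U_a,\mu\mid\mathcal D)\|^2.$$

**Lemma A1.** Given $\vartheta$, let $T$ be independent of $\mathcal D$ and have mean $\mu$.

a) If $E[\langle u,T\rangle^2\mid\vartheta]\le b\|u\|^2$ for all $u$, then $\mathrm{mmse}(\mathcal D)-\mathrm{mmse}(\mathcal D,T)\ge\Gamma(\mu,\mathcal D)/b$.

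b) If $T$ is a sign and $1-\mu^2\ge\kappa$, this difference is at most $\Gamma(\mu,\mathcal D)/\kappa$.

c) Let $\mathcal D_t=(\mathcal D,\sqrt t\,\mu+\xi)$, with independent standard Gaussian noise $\xi$. Then $\mathrm{mmse}(\mathcal D_t)$ has the continuous derivative $-\Gamma(\mu,\mathcal D_t)$.

**Proof.** Condition on $\mathcal D$. The reduction in error for coordinate $a$ is the variance of $E[U_a\mid T]$. Moreover, $\mathrm{Cov}(U_a,T)=\mathrm{Cov}(U_a,\mu)$. Cauchy-Schwarz against $\langle u,T\rangle$, maximized over unit vectors $u$, proves (a).

Every function of a sign is affine. In (b), the reduction therefore equals $\mathrm{Cov}(U_a,\mu)^2/\mathrm{Var}(T)$, and $\mathrm{Var}(T)\ge\kappa$.

Part (c) is the standard filtering identity. Project onto the finite-dimensional span of the values of $\mu$, and observe $y_t=t\mu+\beta_t$, with $\beta$ a Brownian motion. The posterior weights are proportional to their initial values times $\exp(\langle\mu,y_t\rangle-t\|\mu\|^2/2)$. Itô's formula gives

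$$dE[U_a\mid\mathcal D_t]=\langle\mathrm{Cov}(U_a,\mu\mid\mathcal D_t),d\tilde\beta_t\rangle,$$

where $\tilde\beta$ is the innovation Brownian motion. The integrand is bounded and continuous, so Itô's isometry proves (c). □

For the next lemma, fix points $z_1,\dots,z_M$ and $z'_1,\dots,z'_N$, and let $\vartheta$ determine a function $m\in\mathcal F$. Given $\vartheta$, let $T=(T_1,\dots,T_N)$ have independent entries with means $\mu_j$ and $E[\langle u,T_j\rangle^2\mid\vartheta]\le2\|u\|^2$. Let $O$ be conditionally independent of $T$ and of one of two types.

(G) $O=(m(z_i)+\tau\xi_i)_{i\le M}$. Put $w=\tau^{-2}$.

(R) $O$ consists of independent signs with means $m(z_i)$, where $1-m^2\ge\kappa$. Each sign is independently shown with probability $q\le1/2$ and erased otherwise. Put $w=2q/\kappa$.

Let $J_s$ be an independent random subset of $\{1,\dots,N\}$ that contains each index independently with probability $1-s$.

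**Lemma A2.** Suppose that, for every $J\subset\{1,\dots,N\}$,

$$w\sum_{i\le M}\|f(z_i)\|^2\le\frac18\sum_{j\in J}\|f(z'_j)\|^2+\rho_J(f) \tag{5}$$

holds in one of the following senses:

- $\rho_J$ is a nonnegative quadratic form, and (5) holds on the span of $\mathcal F$;
- $\rho_J$ is a nonnegative constant, $\mathcal F$ is convex and symmetric, and (5) holds on $\mathcal F$.

Put $\bar\rho(f)=2\int_0^{1/2}E\rho_{J_s}(f)\,ds$ and $e=\sum_j\|\mu_j-m(z'_j)\|^2$. Then

$$\mathrm{mmse}(T)\le\mathrm{mmse}(O)+E[\bar\rho(m)+e].$$

**Proof.** For $t\in[0,1]$, let $O_t=(\sqrt t\,m(z_i)/\tau+\xi_i)_i$ in case (G). In case (R), let $O_t$ show each sign with probability $tq$. Define

$$\mathcal D=\big(J_s,(T_j)_{j\notin J_s},O_t\big),\qquad v(s,t)=\mathrm{mmse}(\mathcal D),$$

and the random functions

$$c_a=E\big[(U_a-E[U_a\mid\mathcal D])\,m\mid\mathcal D\big].$$

The function $v$ is a polynomial in $s$ whose coefficients are continuously differentiable in $t$. For any set function $F$, differentiation of the product measure gives

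$$-\frac d{ds}EF(J_s)=\frac1{1-s}E\sum_{j\in J_s}\{F(J_s)-F(J_s\setminus\{j\})\}. \tag{6}$$

By Cauchy-Schwarz,

$$\sum_a\|\mathrm{Cov}(U_a,\mu_j\mid\mathcal D)-c_a(z'_j)\|^2\le E[\|\mu_j-m(z'_j)\|^2\mid\mathcal D].$$

Combining this with (6), Lemma A1(a) and $\|x\|^2\ge\|y\|^2/2-\|x-y\|^2$ yields

$$-\partial_sv\ge\frac14E\sum_a\sum_{j\in J_s}\|c_a(z'_j)\|^2-\frac12Ee. \tag{7}$$

We also have

$$-\partial_tv\le w\,E\sum_a\sum_{i\le M}\|c_a(z_i)\|^2. \tag{8}$$

In case (G), this is Lemma A1(c). In case (R), it follows from Lemma A1(b) and (6) applied to the erased set, since $q/(1-tq)\le2q$.

Let $\mathcal Q_J(f)$ be the left side of (5) minus its first term on the right. We claim that

$$\sum_a\mathcal Q_{J_s}(c_a)\le E[\rho_{J_s}(m)\mid\mathcal D]. \tag{9}$$

If $\rho_{J_s}$ is a quadratic form, Cauchy-Schwarz gives $\rho_{J_s}(c_a)\le\mathrm{Var}(U_a\mid\mathcal D)E[\rho_{J_s}(m)\mid\mathcal D]$, which proves (9). If it is a constant, convexity and symmetry give $c_a=b_af_a$ with $f_a\in\mathcal F$ and $b_a=E[\,|U_a-E[U_a\mid\mathcal D]|\mid\mathcal D]$. Then $\mathcal Q_{J_s}(c_a)\le b_a^2\rho_{J_s}$ and $\sum_ab_a^2\le1$, which again proves (9).

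By (7)-(9),

$$\frac d{ds}v(s,1-2s)\le2E\rho_{J_s}(m)+\frac12Ee.$$

Integrate over $[0,1/2]$, and use $v(0,1)=\mathrm{mmse}(O)$ and $v(1/2,0)\ge\mathrm{mmse}(T)$. □

The following lemma turns a comparison for all priors into a single procedure.

**Lemma A3.** Let $\omega$ range over a measurable space and $\vartheta$ over a set $\Theta$. For each $(\omega,\vartheta)$, consider an observation $T$ in a fixed countable set, an observation $O$, and a number $r(\omega,\vartheta)\in[0,\infty)$. Let $\phi(\omega,O)$ be a procedure. Assume the following.

1. The number $r$ and the point probabilities of $T$ and $\phi$ are measurable in $\omega$.
2. There is a countable $\Theta_0\subset\Theta$ such that, at every $(\omega,\vartheta)$, these quantities are the limits of their values along a common sequence in $\Theta_0$.
3. For every $\omega$, every finitely supported prior and every target, $\mathrm{mmse}(T)\le\mathrm{mmse}(O)+Er$.

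Then there is a procedure $\psi(\omega,T)$ such that, for all $\omega$, $\vartheta$ and $a$,

$$P_{\omega,\vartheta}(\psi\ne a)\le2P_{\omega,\vartheta}(\phi\ne a)+r(\omega,\vartheta). \tag{10}$$

**Proof.** Order $A$, and let $a^*(\omega,\vartheta)$ be the first most probable value of $\phi$. Use its indicator vector as the target. For a given prior, sampling $a^*$ from its posterior given $T$ has error probability $\mathrm{mmse}(T)$. Using the indicator vector of $\phi$ as an estimator gives $\mathrm{mmse}(O)\le2P(\phi\ne a^*)$. Thus, for every finitely supported prior, some rule makes the prior mean of

$$\ell_\vartheta(\omega,\psi)=P_{\omega,\vartheta}(\psi\ne a^*)-2P_{\omega,\vartheta}(\phi\ne a^*)-r(\omega,\vartheta)$$

nonpositive.

The randomized rules form a countable product of simplices, which is convex, compact and metrizable. Each $\ell_\vartheta$ is affine and continuous in $\psi$. By the minimax theorem, any finitely many of the inequalities $\ell_\vartheta\le0$ have a common solution. By compactness, so do all those with $\vartheta\in\Theta_0$.

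As a function of $\omega$, the solution set is a countable intersection of measurable compact-valued correspondences. It is therefore measurable, and the Kuratowski-Ryll-Nardzewski theorem provides a measurable selection [20, Chapter 18].

This proves (10) for $\vartheta\in\Theta_0$ and $a=a^*$. For $a\ne a^*$ it is trivial, because $P(\phi\ne a)\ge1/2$. Assumption 2 and Scheffé's lemma extend it to $\Theta$. □

We now verify (5). For kernels, the remainder is bounded in expectation at each fixed function. This suffices because of (9), and it avoids the logarithms that a supremum would introduce.

**Lemma A4.** Let $Z_1,\dots,Z_M,Z'_1,\dots,Z'_{M'}$ be i.i.d., and suppose that $\pi=M/(M+M')\le b\le1/4$. There is a bounded nonnegative quadratic form $R$, depending measurably on these points alone, such that

$$\sum_i\|f(Z_i)\|^2\le4b\sum_j\|f(Z'_j)\|^2+R(f)/b$$

for all $f$ with $\|f\|_{\mathcal H}<\infty$. For each fixed $f$, we have $ER(f)\le\pi\|f\|_{\mathcal H}^2/2$.

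**Proof.** By summing over coordinates, it suffices to treat scalar $f$. Let $A_k=K(z_k,\cdot)\otimes K(z_k,\cdot)$, where $z_k$ runs through the pooled sample. Then $A_k^2\preceq A_k$. Let $S$ and $S'$ be the sums of the $A_k$ over the two samples, and put

$$G=S+S',\qquad\Lambda=S-\pi G,\qquad f_u=e^{-uG}f,\qquad R(f)=\int_0^\infty\|\Lambda f_u\|_{\mathcal H}^2\,du.$$

The operator $G$ has finite rank and $\Lambda$ vanishes on its kernel, so $R$ is bounded. Integrating the derivative of $\langle f_u,\Lambda f_u\rangle$ gives

$$\langle f,\Lambda f\rangle=2\int_0^\infty\langle Gf_u,\Lambda f_u\rangle\,du\le2b\int_0^\infty\|Gf_u\|_{\mathcal H}^2\,du+\frac{R(f)}{2b}=b\langle f,Gf\rangle+\frac{R(f)}{2b}.$$

Since $\pi\le b$, it follows that

$$(1-2b)\langle f,Sf\rangle\le2b\langle f,S'f\rangle+\frac{R(f)}{2b}.$$

As $1-2b\ge1/2$, this proves the first assertion.

Given the unordered pooled sample, the first sample is a uniform subset of size $M$. The covariance formula for sampling without replacement gives, conditionally,

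$$E\Lambda^2=\frac{\pi(1-\pi)}{M+M'-1}\Big\{(M+M')\sum_kA_k^2-G^2\Big\}\preceq\pi G.$$

Both $G$ and $f_u$ are fixed under this conditioning. Hence the conditional mean of $R(f)$ is at most $\pi\int_0^\infty\langle f_u,Gf_u\rangle\,du\le\pi\|f\|_{\mathcal H}^2/2$. □

For general classes we use a two-sample version of the inequalities behind optimistic rates [21].

**Lemma A5.** Assume (C3), and let $Z_i,Z'_i$, $i\le M$, be i.i.d. Then

$$\Xi=\sup_{f\in\mathcal F}\Big\{\sum_if(Z_i)^2-43\sum_if(Z'_i)^2\Big\}$$

is nonnegative and satisfies $E\Xi\le192D_M$.

**Proof.** Nonnegativity follows from $0\in\mathcal F$. For $\gamma_k=2^{-k}$, put

$$\Xi_k=\sup_{f\in\mathcal F}\big[\#\{i:|f(Z_i)|>4\gamma_k\}-2\#\{i:|f(Z'_i)|>2\gamma_k\}\big]\le M.$$

Condition on the unordered pairs $\{Z_i,Z'_i\}$, and take a minimal $\gamma_k$-cover on these points. For a cover element $g$, let $u_i$ and $u'_i$ indicate that $|g|>3\gamma_k$ at $Z_i$ and at $Z'_i$. Then $\Xi_k\le\max_g\sum_i(u_i-2u'_i)$.

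The pairs are ordered independently, and $(e^{1/3}+e^{-2/3})/2<1$. So $E\exp\{\sum_i(u_i-2u'_i)/3\}\le1$ for each $g$. Jensen's inequality gives $E\Xi_k\le3\log\mathcal N(\gamma_k,M)$.

For $|x|\le1$,

$$\sum_k\gamma_k^2\,1\{|x|>4\gamma_k\}\ge\frac{x^2}{64},\qquad\sum_k\gamma_k^2\,1\{|x|>2\gamma_k\}\le\frac{x^2}3.$$

Since $128/3<43$, we obtain $\Xi\le64\sum_k\gamma_k^2\Xi_k$, and the result follows. □

### Appendix A2. The Proofs of Main Results

For $s\le1/2$, Hoeffding's inequality gives

$$P(|J_s|<N/4)\le e^{-N/8}\le8/N. \tag{11}$$

Whenever $|J|<N/4$, we take $\rho_J(f)=w\sum_i\|f(z_i)\|^2$, for which (5) is trivial.

**Proof of Theorem 1.** We may assume $N\ge128n/\tau^2$, since otherwise (2) is trivial. Keep the first $n$ observations. From the remaining $N$, keep only the pairs $(Z'_j,Y'_j)$. Put

$$\omega=(V_1,\dots,V_n,Z'_1,\dots,Z'_N).$$

Fix a countable dense subset of $\mathcal Y$ and let $\zeta=\min(0.4,\sqrt n/N)$. Let $T_j$ be the first point of this set within distance $\zeta$ of $Y'_j$. Given $\omega$, the $T_j$ are independent. They satisfy $E[\langle u,T_j\rangle^2\mid\omega]\le2\|u\|^2$, and their means lie within $\zeta$ of $m(Z'_j)$.

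Let $\Theta$ consist of all tuples $(m,\nu_1,\dots,\nu_N)$, where $m\in\mathcal F_B$ and the $\nu_j$ are laws on the countable set that satisfy this second moment bound. Their means $\mu_j$ are not required to agree with $m$. Equip $\Theta$ with the $\mathcal H$-norm and total variation, which make it separable. By Cauchy-Schwarz and the moment bound, $\mu_j$ is continuous in $\nu_j$. The law of the Gaussian oracle is continuous in $m$ in total variation.

Apply Lemma A2 in case (G), with $M=n$. For $|J|\ge N/4$, use Lemma A4 on $(Z_i)_{i\le n}$ and $(Z'_j)_{j\in J}$ with $b=\tau^2/32$. This is allowed because $\pi\le4n/N\le b$. It gives (5) with $\rho_J=32R/\tau^4$.

Lemma A3 now applies with $r=\bar\rho(m)+e$, which is continuous in the parameter. Evaluate (10) at the true $m$ and the true conditional laws of the $T_j$, and average over $\omega$. Condition (C1) gives $\|m(Z)\|\le1$ almost surely. By Lemma A4 and (11),

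$$E_Qr\le\frac{64B^2n}{\tau^4N}+\frac{8n}{\tau^2N}+N\zeta^2\le\frac{128(1+B^2)n}{\tau^4N}.\qquad\square$$

**Proof of Corollary 1.** Consider the 40 partitions of $\mathbb R$ into intervals of length $80\Delta$ with endpoints in $2\Delta\mathbb Z$. For at least 38 of them, $[\theta-\Delta,\theta+\Delta]$ lies in a single interval. Choose a partition uniformly. Apply Theorem 1 to the index of the interval containing $\hat\theta$, with $N$ large enough that the last term of (2) is at most $1/10$. Report the midpoint of the selected interval. The failure probability is at most $2/40+2/40+1/10=1/5$. □

**Proof of Theorem 2.** Put $N=16M$, $q=16n/(\eta M)$ and $w=2q/\kappa$. If the constant in the theorem is large enough, then $q\le1/2$ and $43w\le1/8$. Let $\omega$ consist of $M$ full observations and the $Z'_j$ of the remaining $N$. Take $T_j=Y'_j$ and $\Theta=\mathcal F$, so that $e=0$.

Let $O$ be of type (R). Apply $\phi$ to the first $n$ observations whose signs are shown, with an arbitrary output if there are fewer than $n$. By Chebyshev's inequality, the latter event has probability at most $4/(Mq)\le\eta/4$. The resulting procedure therefore differs from $a$ with probability at most $P_Q(\phi\ne a)+\eta/4$.

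For $|J|\ge N/4$, apply Lemma A5 to the first $M$ indices of $J$. This gives (5) with the constant $\rho_J=w\Xi$. Together with (11), it gives $E_Q\bar\rho\le193wD_M$.

If $\mathcal F\subset\mathcal F_B$, use Lemma A4 with $b=1/4$ instead. Then $\rho_J=4wR$ and $E_Q\bar\rho(m)\le w(1+B^2)$.

In either case, the assumption on $M$ makes this expectation at most $\eta/2$. Lemmas A2 and A3 complete the proof. The countable set $\Theta_0$ is supplied by (C3) in the first case and by separability of $\mathcal H$ in the second. □

**Proof of Corollary 2.** Let $S^*$ be the statistic computed with resampled $X$'s. Under conditional independence, $S$ and $S^*$ are exchangeable, so $P(S>S^*)\le1/2$. Under the assumption in (b), the $p$-value $P(S^*\ge S\mid\text{data})$ is at most $1/4$ with probability at least $3/4$. Hence $P(S>S^*)\ge9/16$.

A fixed number of independent repetitions gives a resampling oracle test with errors at most $1/20$. Apply Theorem 2, with the roles of $X$ and $Y$ exchanged, to obtain an ordinary test with errors at most $1/5$. A majority vote over $O(\log(2/\eta))$ independent repetitions finishes the proof. □

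**Proof of Theorem 3.** The lower bound in (4) holds because $0\in\mathcal F$. For the upper bounds, assume $N_0(\mathcal A)<\infty$. Majority voting gives a test on $n_1\le CN_0(\mathcal A)$ observations with errors at most $0.01$ when $m=0$. In particular, it works when the responses are signs with means $\delta(W_i)$.

We first convert it to a test for signs with means $\delta(W_i)/2$. Take $n_2=Cn_1$ covariates, and show each original sign with probability $3/16$. For a large enough integer $C$, the shown observations give a test with errors at most $0.02$.

Fix the covariates, and regard $(\delta_i)\in[-1/2,1/2]^{n_2}$ as the parameter. Let $\mathcal D$ be any data from the coordinates other than $i$. By Lemma A1(b), the possibly erased sign at $i$ reduces the mmse by at most

$$\frac3{16}\cdot\frac43\,\Gamma(\delta_i,\mathcal D)=\frac14\Gamma(\delta_i,\mathcal D).$$

By Lemma A1(a), a sign with mean $\delta_i/2$ reduces it by at least this amount. Replacing the coordinates one at a time verifies assumption 3 of Lemma A3 with $r=0$. Rational vectors serve as $\Theta_0$. We obtain a test on $n_2$ signs with means $\delta(W_i)/2$, with errors at most $0.04$.

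Now replace each actual response $Y_i$ by a random sign $\tilde Y_i$ with conditional mean $Y_i$. This preserves $m$ and $\delta$. Given a resampled sign $Y_i^*$, choose $\tilde Y_i$ or $-Y_i^*$ with equal probability. Conditionally on $W_i$, the result is a sign with mean $\delta(W_i)/2$.

The preceding test is thus a resampling oracle procedure. Theorem 2, with $\kappa=3/4$ and $\eta=0.1$, gives an ordinary test with errors at most $0.18$ and the stated sample sizes. □

**Proof of Theorem 4.** *Step 1: upper bounds.* The covering bound of [22] implies

$$\log\mathcal N(\gamma,M)\le C(1+\mathrm{fat}_{c\gamma})\log^2(4M/\gamma),\qquad0<\gamma\le1.$$

If $\mathrm{fat}_\gamma=O(\gamma^{-2})$, splitting (3) at $2^{-k}=M^{-1/2}$ gives $D_M=O(\log^3M)$. If $p'>\max(p,2)$, splitting it at $2^{-k}=M^{-1/p'}$ gives $D_M=O(M^{1-2/p'}\log^2M)$. Theorem 3 then yields the upper bounds in (a) and (b).

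*Step 2: a hard problem.* We show that for each integer $k\ge1$ there are constants $d_k$ and $C_k$ with the following property. If $d_k\le d\le\mathrm{fat}_\gamma$ and $d\gamma^2\ge1$, then some problem satisfies

$$N_0\le C_k\gamma^{-2},\qquad N_{\mathcal F}\ge c\gamma^{-2}\min\{\sqrt d,\ (d\gamma^2)^{k/(k+1)}\}. \tag{12}$$

Choose $z_1,\dots,z_d$ on which $\mathcal F$ contains $[-\gamma,\gamma]^d$. Necessarily $\gamma\le1/2$. Label two values of $X$ by $0$ and $1$. Let $L_1,\dots,L_d$ be independent $\mathrm{Bin}(k,1/2)$ variables, and put $s_j=(-1)^{L_j}$. Let $P_L$ give masses proportional to $1$ at $(1,z_j)$ and to $L_j$ at $(0,z_j)$. Define

$$m_L(z_j)=\frac{\gamma s_j}{1+L_j},\qquad\delta_L(x,z_j)=\gamma s_jx-m_L(z_j).$$

Then $m_L$ extends to a member of $\mathcal F$, $|\delta_L|\le\gamma$, and $E_{P_L}[\delta_L\mid Z]=0$. Moreover,

$$E\frac{s_jL_j}{1+L_j}=-\frac{2^{-k}}{k+1}=:-2b_k.$$

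Call $L$ *good* if $d^{-1}\sum_js_jL_j/(1+L_j)\le-b_k$. Choose $d_k$ so that this has probability at least $0.99$ for $d\ge d_k$. Let $\mathcal P_0$ consist of the $P_L$, and $\mathcal A_1$ of the $(P_L,\delta_L)$, with $L$ good. For these alternatives,

$$E_{P_L}[X\delta_L]\le-\gamma b_k/(k+1).$$

When $m=0$, the sample mean of $XY$ therefore gives $N_0\le C_k\gamma^{-2}$.

*Step 3: the lower bound in (12).* Suppose that $N$ observations suffice when $m\in\mathcal F$. Use sign responses, with mean zero under the null and mean $m_L+\delta_L=\gamma s_jx$ under the alternative. Put $\lambda=8N/d$.

Given $L$, draw independent Poisson numbers of observations, with mean $\lambda$ at $(1,z_j)$ and mean $\lambda L_j$ at $(0,z_j)$. With probability at least $0.99$ there are at least $N$ of them. A random selection of $N$ is then an i.i.d. sample with covariate law $P_L$.

Mix over the unconditioned law of $L$. The assumed test distinguishes the two mixtures with total error at most $0.54$. Their total variation distance is at least $0.46$, so their chi-square divergence satisfies

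$$\log(1+\chi^2)\ge\log(1+4\cdot0.46^2)>0.6. \tag{13}$$

Both mixtures are products over $j$. For one $j$, let $n_1$ and $n_0$ be the counts at $x=1$ and $x=0$. The likelihood ratio is

$$E\Big[\prod_{i\le n_1}(1+\gamma s\,y_i)\,\Big|\,n_0\Big],$$

where the $y_i$ are the responses at $x=1$ and the expectation is over $s$. Let $s,s'$ be independent draws from the posterior given $n_0$. The second moment of the likelihood ratio under the null is

$$E(1+\gamma^2ss')^{n_1}=Ee^{\lambda\gamma^2ss'}=\cosh(\lambda\gamma^2)+E\big[E(s\mid n_0)^2\big]\sinh(\lambda\gamma^2).$$

Write $L_j$ as a sum of $k$ fair bits, and $n_0$ as the sum of the corresponding Poisson counts. Revealing these counts separately can only increase $E[E(s\mid n_0)^2]$. For one bit, direct calculation gives the value $\tanh(\lambda/2)$. By independence,

$$E\big[E(s\mid n_0)^2\big]\le\tanh^k(\lambda/2)\le\lambda^k.$$

If $\lambda\le1$, then (13) implies

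$$d\lambda^2\gamma^4+2d\lambda^{k+1}\gamma^2>0.6.$$

Hence $\lambda\ge c\min\{(\sqrt d\,\gamma^2)^{-1},(d\gamma^2)^{-1/(k+1)}\}$. This also holds when $\lambda>1$, because $d\gamma^2\ge1$. Since $N=\lambda d/8$, (12) follows.

*Step 4: consequences.* For $k=1$, (12) gives $N_{\mathcal F}/N_0\ge c\sqrt{d\gamma^2}$. Thus $\Pi_{\mathcal F}(n)=O(n)$ forces $\mathrm{fat}_\gamma=O(\gamma^{-2})$, which completes (a).

For (b), suppose that $2<p'<p$. Take $d=\lfloor\gamma^{-p'}\rfloor$ along a sequence $\gamma\to0$ for which $d\le\mathrm{fat}_\gamma$. By (12), the limit superior in (b) is at least

$$1+\min\Big\{\frac{p'}4,\ \frac{k(p'-2)}{2(k+1)}\Big\}.$$

Let $k\to\infty$ and $p'\uparrow p$. The limit superior is also always at least one. Indeed, $N_{\mathcal F}\ge N_0$, and $N_0$ takes arbitrarily large finite values for the problems $\delta=\gamma(2X-1)$, with $X$ a fair bit independent of $Z$.

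For (c), let $d=\lfloor3B^2/(4\gamma^2)\rfloor$. Choose $d$ points so far apart that $\sum_jK(z,z_j)\le5/4$ for all $z$. The Gram matrix has unit diagonal and off-diagonal row sums at most $1/4$. The kernel interpolant of any vector in $[-\gamma,\gamma]^d$ therefore has coefficients bounded by $4\gamma/3$. Its squared $\mathcal H$-norm is at most $4d\gamma^2/3\le B^2$, and its supremum norm is at most $5\gamma/3$.

Thus $d\le\mathrm{fat}_\gamma$ for small $\gamma$. Letting $\gamma\to0$ in (12) gives $\sup_n\Pi_{\mathcal F}(n)/n\ge c_kB^{2k/(k+1)}$ for some $c_k>0$. Choose $k$ with $2k/(k+1)\ge\beta$. □
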